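# A Jacobian-Learning Method with Near-Optimal Communication Complexity for Federated Multi-Level Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated multi-level compositional problems can be solved with linear speedup while exchanging only vectors, but the best known nonconvex guarantee needs $O(\epsilon^{-2})$ communication rounds. We sharpen this guarantee. Let $\delta$ bound the differences between the workers' Jacobians, and let $\tau$ be the Lipschitz constant of these differences. Our algorithm learns the differences from Jacobian-vector products. On $N\le1/\epsilon$ workers it keeps vector-sized messages and $O(1/(N\epsilon^3))$ samples per worker, and it uses
$$O\big(N\epsilon^{-1}+\tau\epsilon^{-2}+(\delta\tau)^{1/3}\epsilon^{-5/3}+\delta^{2/3}\epsilon^{-4/3}\big)$$
rounds. A lower bound for randomized algorithms shows that, in high dimension, the last three terms are necessary up to logarithmic factors. For dissimilar workers, a variant sends inner-level vectors in only $O(\epsilon^{-5/3})$ rounds, which is again optimal up to logarithmic factors.

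## 1. Introduction

We study the federated stochastic multi-level compositional problem
$$\min_{x\in\mathbb R^{d_0}}\Phi(x)=F^{(K)}\big(\cdots F^{(1)}(x)\cdots\big),\qquad F^{(k)}=\frac1N\sum_{n=1}^NF_n^{(k)}.\tag{1}$$
Worker $n$ can sample the maps $F_n^{(k)}=\mathbb E[F_n^{(k)}(\cdot;\xi)]:\mathbb R^{d_{k-1}}\to\mathbb R^{d_k}$, where $d_K=1$. Such problems arise in risk-averse optimization and in training graph neural networks. The goal is an $\epsilon$-stationary point, meaning a random $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$.

To our knowledge, the best guarantee for (1) is Theorem 4.1 of Gao (2024a). That work identified the heterogeneity of Jacobians as the obstacle to linear speedup. Since Jacobians are too large to send, its algorithm, Fed-DR-SCGD, exchanges function values and Jacobian-vector products. Each message has $O(D)$ numbers, where $D=\sum_{k=0}^{K-1}d_k$. For $N=O(1/\epsilon)$ the algorithm needs $O(1/(N\epsilon^3))$ samples per worker and $O(\epsilon^{-2})$ rounds.

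In single-level problems, local steps save rounds when the workers have similar curvature (Murata & Suzuki, 2021; Patel et al., 2022). The reason is that one vector corrects the first-order difference between workers. In a composition, that difference is a matrix and does not fit in a message. **How many rounds does problem (1) require when only vectors are exchanged?**

The answer depends on the Jacobian heterogeneity $\delta$ and the curvature heterogeneity $\tau$ through
$$R^\star=\frac{\tau}{\epsilon^2}+\frac{(\delta\tau)^{1/3}}{\epsilon^{5/3}}+\frac{\delta^{2/3}}{\epsilon^{4/3}}.\tag{2}$$
For fixed $N$ and $\delta=\Theta(1)$, the round counts compare as follows.

| Curvature heterogeneity | Gao (2024a) | This paper (tight up to logarithms) |
|---|---|---|
| $\tau\le\epsilon$ | $\epsilon^{-2}$ | $\epsilon^{-4/3}$ |
| $\epsilon\le\tau\le\sqrt\epsilon$ | $\epsilon^{-2}$ | $\tau^{1/3}\epsilon^{-5/3}$ |
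| $\sqrt\epsilon\le\tau\le1$ | $\epsilon^{-2}$ | $\tau\epsilon^{-2}$ |

Our contributions are the following.

- For every depth $K$, we reduce the number of rounds to $O(\min\{\epsilon^{-2},N/\epsilon+R^\star\})$ while keeping the sample complexity and message size of Fed-DR-SCGD (Theorem 4.1). We need no bound on the heterogeneity of function values.
- We prove that $\widetilde\Omega(R^\star)$ rounds are necessary for randomized algorithms with vector-sized broadcasts and polynomially many oracle calls, even without noise (Theorem 3.5).
- For Frobenius-bounded Jacobians and arbitrary heterogeneity, we reduce the communication volume from $O(D\epsilon^{-2})$ to $O(d_0\epsilon^{-2}+D\epsilon^{-5/3})$ (Theorem 4.4).

## 2. Related Work

### 2.1. Stochastic Compositional Optimization

Yang et al. (2019) gave rates for multi-level problems whose exponent deteriorates with depth. Zhang & Xiao (2021) and W. Jiang et al. (2022) obtained $O(\epsilon^{-3})$ samples at every depth, the order of the single-level lower bound of Arjevani et al. (2023). W. Jiang et al. (2026) obtained $O(\epsilon^{-4})$ without mean-square smoothness. These results concern one machine. We borrow the SPIDER estimator of Fang et al. (2018) and its nested use with normalized steps from Zhang & Xiao (2021).

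### 2.2. Federated Stochastic Compositional Optimization

Gao et al. (2022), Tarzanagh et al. (2022) and Khanduri et al. (2023) studied two-level federated problems. For multiple levels, Gao (2024b) treated decentralized networks and Yang & Li (2024) treated strongly convex objectives. Applying variance reduction to Jacobian-vector products, as we do, is the idea of Gao (2024a).

Our other ingredients come from non-compositional work. Local steps on a single worker under curvature similarity appear in Murata & Suzuki (2021) and Patel et al. (2022). The latter also prove round lower bounds for zero-respecting algorithms. Our matrix update is a damped form of that of Broyden (1965), analyzed as in online regression (Cesa-Bianchi et al., 1996; Herbster & Warmuth, 2001). R. Jiang et al. (2024) learn Hessians online for nonconvex optimization. Obzherin et al. (2026) apply quasi-Newton updates to the difference between a global and a local operator in variational inequalities.

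Our lower bound builds on the hidden chains of Carmon et al. (2020). Tyurin (2025) proved communication lower bounds for random sparsification, whereas we allow any encoding.

## 3. Federated Jacobian-Learning Stochastic Compositional Gradient Descent

### 3.1. Problem Setup

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_R$ for projection onto the Euclidean ball of radius $R$. Sampled maps are continuously differentiable, with unbiased values and Jacobians. We take $0<\epsilon<1$ and $\Phi(x_0)-\inf\Phi\le\Delta$. The following conditions hold for all $k,n,h,h'$.

**Assumption 3.1.** $\mathbb E\|\nabla F_n^{(k)}(h;\xi)\|^2\le C^2$ and $\mathbb E\|\nabla F_n^{(k)}(h;\xi)-\nabla F_n^{(k)}(h';\xi)\|^2\le L^2\|h-h'\|^2$.

**Assumption 3.2.** $\mathbb E\|F_n^{(k)}(h;\xi)-F_n^{(k)}(h)\|^2\le\sigma^2$.

**Assumption 3.3.** In the Frobenius norm, $\nabla F^{(k)}-\nabla F_n^{(k)}$ is bounded by $\delta$ and is $\tau$-Lipschitz.

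Gao (2024a) prints Assumption 3.1 with first moments but uses the second moments in the proofs, for example in Lemmas C.11 and C.13.

Assumption 3.3 only names two parameters. It follows from Assumption 3.1 with $\delta=2C\sqrt D$ and $\tau=2L\sqrt D$. If Assumption 3.1 holds in the Frobenius norm, which is the convention of Zhang & Xiao (2021), one can take $\delta=2C$ and $\tau=2L$.

Small $\tau$ does not require similar data. For example, $\tau=0$ whenever $F_n^{(k)}$ is a shared nonlinear map plus a worker-specific affine map.

Put $H^{(0)}(x)=x$, $V^{(K+1)}(x)=1$, and
$$H^{(k)}(x)=F^{(k)}(H^{(k-1)}(x)),\qquad V^{(k)}(x)=\nabla F^{(k)}(H^{(k-1)}(x))^TV^{(k+1)}(x).$$
Then $V^{(1)}=\nabla\Phi$.

**Lemma 3.4.** *Let $\Lambda=K(1+L)(1+C)^{2K}$. Every $H^{(k)}$ and $V^{(k)}$ is $\Lambda$-Lipschitz, and $\|V^{(k)}\|\le\Lambda$.*

Indeed, $H^{(k)}$ is $C^k$-Lipschitz. Also, $V^{(k)}$ is a product of at most $K$ Jacobians of norm at most $C$, and the one at level $j$ is $LC^{j-1}$-Lipschitz in $x$.

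In a *round*, the workers call their own oracles and upload messages. The server, which has no data, then broadcasts a nonempty word of a prefix-free binary code.

### 3.2. Heterogeneity Forces Communication

We first show what no algorithm can avoid. Uploads, computation and shared randomness are free in the next theorem.

**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $Q\ge1$, $m=\lceil10\log_2(Q/\epsilon)\rceil$, and*
$$0\le\tau\le1,\qquad \sqrt{m\epsilon}/c\le\delta\le1,\qquad d_1\ge d_0\ge m\epsilon^{-2}.$$
*Consider the noise-free problems with $K=2$ and $C=L=\Delta=1$ that satisfy Assumptions 3.1 and 3.3 in the Frobenius norm. Suppose a randomized algorithm finds an $\epsilon$-stationary point of each with at most $Q$ value and Jacobian queries. Then on some such problem the expected number of broadcast bits is at least*
$$\frac cm\left[d_0\,\frac{\tau}{\epsilon^2}+d_1\left(\frac{(\delta\tau)^{1/3}}{\epsilon^{5/3}}+\frac{\delta^{2/3}}{\epsilon^{4/3}}\right)\right].\tag{3}$$

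The proof is in Appendix A. Taking $d_0=d_1$ and $Q$ polynomial shows that broadcasts of $\widetilde O(D)$ bits force $\widetilde\Omega(R^\star)$ rounds.

When $\tau=0$ and there is no noise, one exchange of values and full Jacobians would let every worker evaluate every $F^{(k)}$. The $\delta^{2/3}\epsilon^{-4/3}$ rounds are therefore the price of exchanging only vectors.

### 3.3. Our Algorithm

**Key Idea.** Write $F^{(k)}=F_1^{(k)}+G^{(k)}$. Worker 1 can sample the first part. To move a distance $s$ on its own, it must predict the residual $G^{(k)}$. Treating the residual as constant causes an error of order $\delta s$, which allows only $s\approx\epsilon$ when $\delta$ is constant.

However, $\nabla G^{(k)}$ matters only along the directions that the iterates produce. We learn it from one such direction per epoch. Each bad prediction reduces the Frobenius distance between the learned matrix and the true one, so bad predictions are rare.

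**Algorithm.** A *state* at $x$ is a pair $(h,v)$ with $h^{(0)}=x$ and $v^{(K+1)}=1$, in which $h^{(k)}$ estimates $H^{(k)}(x)$ and $v^{(k)}$ estimates $V^{(k)}(x)$. We compute $h^{(1)},\dots,h^{(K-1)}$ and then $v^{(K)},\dots,v^{(1)}$. Let $\mathrm{Av}$ denote an average over fresh samples, and put
$$J_n^{(k)}(h,v;\xi)=\nabla F_n^{(k)}(h^{(k-1)};\xi)^T\,\Pi_\Lambda(v^{(k+1)}).$$
A *refresh* averages over all workers:
$$h^{(k)}=\mathrm{Av}\big[F_n^{(k)}(h^{(k-1)};\xi)\big],\qquad v^{(k)}=\mathrm{Av}\big[J_n^{(k)}(h,v;\xi)\big].\tag{4}$$
A *step* turns $(h,v)$ into a state $(h_+,v_+)$ at a new point:
$$\begin{aligned}
h_+^{(k)}&=h^{(k)}+\mathrm{Av}\big[F_n^{(k)}(h_+^{(k-1)};\xi)-F_n^{(k)}(h^{(k-1)};\xi)\big]+B^{(k)}\big(h_+^{(k-1)}-h^{(k-1)}\big),\\
v_+^{(k)}&=v^{(k)}+\mathrm{Av}\big[J_n^{(k)}(h_+,v_+;\xi)-J_n^{(k)}(h,v;\xi)\big]+A^{(k)}\big(v_+^{(k+1)}-v^{(k+1)}\big).
\end{aligned}\tag{5}$$
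A *global* step averages over all workers and omits the matrix terms. A *local* step uses only worker 1, with learned matrices $B^{(k)}\approx\nabla G^{(k)}$ and $A^{(k)}\approx(\nabla G^{(k)})^T$. Let $\mathcal P$ be the Frobenius projection onto the convex set $\{X:\|X\|_F\le\delta,\ \|X\|\le2C\}$.

---

**Algorithm 1** Fed-JL-SCGD

**Input:** $x_0$, step length $\eta\le1$, period $p$. Set $s=p\eta$, $E=\lceil1/(s\eta)\rceil$, $T=Ep$, and $A^{(k)}=B^{(k)}=0$.

For each epoch $e=0,\dots,E-1$:

1. **Anchor.** Compute a state $(h,v)$ at $a=x_{ep}$. If $\lceil1/s\rceil$ divides $e$, refresh with $\lceil1/(N\eta^2)\rceil$ samples per worker. Otherwise take a global step from the previous anchor state with $\lceil s/(N\eta^2)\rceil$ samples per worker.

2. **Local steps.** Worker 1 starts from $(\hat h_{ep},\hat v_{ep})=(h,v)$. For $t=ep,\dots,ep+p-1$ it sets $g_t=\hat v_t^{(1)}$ and $x_{t+1}=x_t-\eta g_t/\|g_t\|$, with $0/0=0$. Within the epoch, it obtains $(\hat h_{t+1},\hat v_{t+1})$ by a local step with $p$ samples.

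3. **Probe.** Worker 1 draws $t$ uniformly from the epoch. Through the server it announces $x_{(e+1)p}-x_0$ and, for $k<K$,
$$u_t^{(k)}=\Pi_{\Lambda s}\big(\hat h_t^{(k-1)}-h^{(k-1)}\big),\qquad w_t^{(k)}=\Pi_{\Lambda s}\big(\hat v_t^{(k+1)}-v^{(k+1)}\big).$$

4. **Learning.** For each $k<K$, write $u,w$ for these probes. Every worker averages $\nabla F_n^{(k)}(h^{(k-1)};\xi)u$ and $\nabla F_n^{(k)}(h^{(k-1)};\xi)^Tw$ over $p^2$ samples, and the server broadcasts the means. Worker 1 subtracts its own averages to get $y$ and $z$, and sets
$$B^{(k)}\leftarrow\mathcal P\Big(B^{(k)}-\frac{(B^{(k)}u-y)u^T}{\Lambda^2s^2}\Big),\qquad A^{(k)}\leftarrow\mathcal P\Big(A^{(k)}-\frac{(A^{(k)}w-z)w^T}{\Lambda^2s^2}\Big).$$

**Output:** $\hat x$, drawn uniformly from the $\lceil T/2\rceil$ iterates with the smallest $\|g_t\|$.

---

Every transmitted vector and every displacement $x_{t+1}-x_t$ is rounded coordinatewise toward zero to a multiple of $\eta^2/\sqrt D$. Rounding moves a vector by at most $\eta^2$ and does not increase its norm.

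**A variant for dissimilar workers.** Here all workers keep the same matrices, which approximate $\nabla F^{(k)}$ itself. In Step 4 nothing is subtracted, each worker uses $\lceil p^2/N\rceil$ samples, and $C$ replaces $\delta$ in $\mathcal P$.

In Step 2, every worker starts from $\hat h_t^{(0)}=x_t$ and $r_n^{(K+1)}=0$, and uses $\lceil p^2/N\rceil$ of its own samples to compute
$$\begin{aligned}
\hat h_t^{(k)}&=h^{(k)}+B^{(k)}\big(\hat h_t^{(k-1)}-h^{(k-1)}\big),\\
r_n^{(k)}&=A^{(k)}r_n^{(k+1)}+\mathrm{Av}\big[J_n^{(k)}(\hat h_t,v;\xi)-J_n^{(k)}(h,v;\xi)\big].
\end{aligned}\tag{6}$$
Define $\hat v_t^{(k)}=v^{(k)}+\frac1N\sum_nr_n^{(k)}$. To form $g_t$, the server averages only $r_n^{(1)}\in\mathbb R^{d_0}$. The other $r_n^{(k)}$ are averaged only at the probe time.

**Discussions.** Unlike Fed-DR-SCGD, our method uses mini-batches and stores matrices of Jacobian size. These matrices are never transmitted. The projection $\mathcal P$ is a rescaling whenever $\delta\le2C$.

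## 4. Convergence Analysis

### 4.1. Convergence Rate

As in Gao (2024a), constants may depend on $K,C,L,\sigma,\Delta$, and may be exponential in $K$. They do not depend on $N,\epsilon,\delta,\tau$ or the dimensions.

**Theorem 4.1.** *Suppose Assumptions 3.1–3.3 hold. Let $\eta=c\epsilon$ for a sufficiently small constant $c$, and let $p=\max\{1,\lfloor s^\star/\eta\rfloor\}$, where*
$$s^\star=\min\Big\{\frac1N,\ \frac\eta\tau,\ \Big(\frac{\eta^2}{\delta\tau}\Big)^{1/3},\ \Big(\frac{\eta}{\delta^2}\Big)^{1/3}\Big\}\tag{7}$$
*and division by zero gives $\infty$. Then Algorithm 1 satisfies $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$. It uses*
$$O\Big(\frac1{N\epsilon^3}+\frac1{\epsilon^2}\Big)\ \text{samples per worker}\quad\text{and}\quad O\Big(\min\Big\{\frac1{\epsilon^2},\ \frac N\epsilon+R^\star\Big\}\Big)\ \text{rounds},$$
*and each message has $O(D)$ numbers.*

*Remark 4.2.* For $N\le1/\epsilon$, the sample complexity is $O(1/(N\epsilon^3))$. This bound also covers the sum over rounds of the busiest worker's samples, so the speedup is linear in parallel time. The round count is never of larger order than that of Gao (2024a). For bounded $\delta$, it is of smaller order whenever $\tau=o(1)$ and $N=o(1/\epsilon)$.

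*Remark 4.3.* Each number takes $O(\log(2D/\epsilon))$ bits in expectation (Appendix B). In the range of Theorem 3.5, the round count is therefore optimal up to logarithms whenever $N\le\epsilon R^\star$. For constant $\delta$ this includes all $N\le\epsilon^{-1/3}$. For larger $N$, replacing $1/N$ by $1$ in (7) gives $O(R^\star)$ rounds in that range by the same proof, but gives up the linear speedup.

**Theorem 4.4.** *Suppose Assumption 3.1 holds in the Frobenius norm and Assumption 3.2 holds. With $\eta=c\epsilon$ and $p=\lfloor\eta^{-1/3}\rfloor$, the variant (6) finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ rounds, with the sample complexity of Theorem 4.1. Each worker sends and receives $O(d_0\epsilon^{-2}+D\epsilon^{-5/3})$ numbers in total.*

*Remark 4.5.* For $\delta=\tau=1$, the hard instances of Theorem 3.5 also have bounded heterogeneity of function values, as Gao (2024a) assumes. Thus the worst-case round count of Fed-DR-SCGD is optimal up to logarithms, but its volume $O(D\epsilon^{-2})$ is not. Theorem 4.4 matches (3) up to logarithms.

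### 4.2. Proof Sketch

Variance reduction keeps the sampling errors at $O(\eta)$. A potential argument in the Frobenius norm bounds the mean squared prediction error of the learned matrices. Together these give a mean squared gradient error of order
$$\eta^2+\tau^2s^2+\delta\tau s^3+\delta^2s^2/E.$$
The second term is the curvature that worker 1 cannot see. The third is the cost of tracking a moving Jacobian, and the fourth is the cost of learning it initially. Making each term $O(\eta^2)$, with $E\approx1/(s\eta)$, produces the three terms of (2). Appendix B gives the full proof.

## 5. Conclusion

We improved the communication complexity of federated multi-level compositional optimization by learning Jacobian differences from vector messages. We also showed that the three resulting exponents, $2$, $5/3$ and $4/3$, are optimal in high dimension. It remains open whether the term $N/\epsilon$ is necessary for linear speedup. Our results are theoretical, and we have not evaluated the algorithms experimentally.

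## A. Proof of Theorem 3.5

Symbols introduced in this appendix are local to it, and all implied constants are absolute. We choose small constants $\beta$, $c_0$ and $c$ in that order.

The hard function is a chain of hidden *links*. At certain checkpoints the next link is revealed only by a *password*, and the password is revealed only by a *key*. Two groups of workers each know half of every key, or half of every password.

A *secret* in $\mathbb R^d$ is a uniform element of $\{\pm20/\sqrt d\}^d$. Distinct secrets are independent.

**Lemma A.1.** *For a secret $\alpha\in\mathbb R^d$ and fixed $y$, we have $\Pr(\|y-\alpha\|\le10)\le2^{-d/2}$.*

*Proof.* Since $\|\alpha\|=20$, the event implies $y\ne0$ and $\alpha^Ty/\|y\|\ge\sqrt{300}$. Hoeffding's inequality bounds its probability by $e^{-3d/8}\le2^{-d/2}$. □

### A.1. The chain

Write $\langle x\rangle=\sqrt{1+\|x\|^2}$. Fix three smooth scalar functions:

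- $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,2]$, and vanishes on $[3,\infty)$.
- $\psi$ is nondecreasing, vanishes on $(-\infty,1]$, is constant on $[4,\infty)$, and has $\psi'\ge1$ on $[2,3]$.
- $\phi$ is even and convex, with $\phi(r)=r^2/2$ for $|r|\le1/2$ and $\phi'(r)=1$ for $r\ge1$. For vectors, put $\phi(w)=\sum_j\phi(w_j)$.

The variables are $x_1,\dots,x_T\in\mathbb R^m$, a vector $w$ of dimension at most $T$, and $z=(z^1,z^2)$. The data are:

- links $\mu_1,\dots,\mu_T$, which are secrets in $\mathbb R^m$;
- a path $\omega_0=0,\omega_1,\dots,\omega_T$ in $w$-space, each step of which raises one coordinate by $1$;
- checkpoints $\mathcal C\subseteq\{1,\dots,T-1\}$, with $M=|\mathcal C|$;
- for each $t\in\mathcal C$, a key $\alpha_t$ and a password $\pi_t=(\pi_t^1,\pi_t^2)$ made of two secrets;
- a smooth map $\kappa$ with $\|\nabla\kappa\|=O(1)$ and $\kappa(\omega_t)=\alpha_t$ for $t\in\mathcal C$.

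The data are *separated* if any two keys, and any two passwords, are more than $10$ apart.

Let $a_t=\chi(\|x_t-\mu_t\|)$, with $a_0=1$ and $a_{T+1}=0$. Let $b_t=\chi(\|z-\pi_t\|)$ for $t\in\mathcal C$ and $b_t=1$ otherwise. Define the gates
$$\gamma_t=1-(1-a_{t+1})(1-a_{t-1}b_{t-1})$$
and the functions
$$\begin{aligned}
\mathcal A={}&\sum_{t=1}^T\psi(\|x_t-\mu_t\|)+\beta\Big[\phi(w)+\sum_{t=1}^Ta_t\big(\phi(w-\omega_t)-\phi(w-\omega_{t-1})\big)\Big]\\
&+\beta^2\big(\langle z^1\rangle+\langle z^2\rangle\big)+\beta^3\sum_{t=1}^T\Big[\langle x_t\rangle+\gamma_t\big(\langle x_t-\mu_t\rangle-\langle x_t\rangle\big)\Big],\\
\mathcal L^i(y,z)={}&\beta^2\sum_{t\in\mathcal C}\chi(\|y-\alpha_t\|)\big(\langle z^i-\pi_t^i\rangle-\langle z^i\rangle\big),\qquad i=1,2.
\end{aligned}$$
Put $\mathcal L=\mathcal L^1+\mathcal L^2$ and $\Psi(x,w,z)=\mathcal A(x,w,z)+\mathcal L(\kappa(w),z)$.

**Lemma A.2.** *For separated data the following hold.*

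*(a) $\|\nabla\mathcal A\|=O(\sqrt T)$, $\|\nabla^2\mathcal A\|=O(1)$, and $\Psi(0)-\inf\Psi=O(T)$. Each $\mathcal L^i$ and its first two derivatives are $O(1)$.*

*(b) If $\|\nabla\Psi\|\le\beta^4$ at a point, then $\|x_T-\mu_T\|\le2$ there.*

*Proof.* (a) Regard each $x_t$, each coordinate of $w$, and $z$ as a block, and split $\phi(w)$ by coordinates. Every summand of $\mathcal A$ has gradient and Hessian $O(1)$.

Near any point, only $O(1)$ summands depend on a given block. For $x_t$ this is clear, and for $z$ it follows from separation. For $w_j$, the relevant factors are $\phi(w_j-l)-\phi(w_j-l+1)$ with distinct integers $l$. Each is bounded by $1$ and locally constant outside $[l-2,l+1]$. Summing the quadratic forms of the Hessians gives the Hessian bound. The gradient bound follows because there are $O(T)$ blocks.

Every summand is $O(1)$ at the origin and at least $-O(1)$ everywhere. Finally, at most one summand of $\mathcal L^i$ is nonzero near any point.

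(b) If $\|x_t-\mu_t\|\in[2,3]$, then $\|\nabla_{x_t}\Psi\|\ge1-O(\beta)$, which is impossible. Hence each $a_t$ is locally constant and equals $0$ or $1$.

Suppose $\gamma_t=1$ and $a_t=0$, so that $\rho=\|x_t-\mu_t\|>3$. Then
$$\|\nabla_{x_t}\Psi\|=\psi'(\rho)+\beta^3\rho/\sqrt{1+\rho^2}>\beta^4.$$
So $\gamma_t=1$ implies $a_t=1$. Now $\gamma_1=1$, and $a_{t+1}=1$ implies $\gamma_t=1$. Therefore, for some $t\ge1$, exactly $a_1,\dots,a_t$ equal $1$.

Assume $t<T$. It suffices to show $b_t=1$, since this gives $\gamma_{t+1}=1$, a contradiction. We may assume $t\in\mathcal C$. The first bracket in $\mathcal A$ telescopes, so
$$\nabla_w\Psi=\beta\nabla\phi(w-\omega_t)+O(\beta^2).$$
Thus $\|\nabla\phi(w-\omega_t)\|=O(\beta)<1/2$, which forces $\nabla\phi(w-\omega_t)=w-\omega_t$. It follows that $\|\kappa(w)-\alpha_t\|=O(\beta)\le2$. By separation,
$$\nabla_{z^i}\Psi=\beta^2(z^i-\pi_t^i)/\langle z^i-\pi_t^i\rangle+O(\beta^3).$$
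Hence $\|z-\pi_t\|=O(\beta)$ and $b_t=1$. □

### A.2. Two instances

Split the workers into groups of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$. A summand *held by group $i$* is multiplied by $N/N_i\le3$ on that group's workers and omitted elsewhere, so its average is unchanged. All other summands are common to every worker. The decision variable is $X$, the starting point is $0$, and unused coordinates are ignored.

**Instance I (split keys).** Password halves lie in $\mathbb R^m$. Each key consists of two secrets in $\mathbb R^d$, where $d=\lfloor d_1/4\rfloor$. Set
$$U=\Big\lfloor\frac{c_0^3\beta^4}{2\epsilon\sqrt m}\Big\rfloor,\quad W=\min\Big\{U^2,\Big\lceil\frac{U\delta}\tau\Big\rceil\Big\},\quad S=\Big\lfloor\frac{U^2}W\Big\rfloor,\quad \ell=\Big\lceil\Big(\frac W{\delta^2}\Big)^{1/3}\Big\rceil,\quad \nu=\Big\lfloor\frac W\ell\Big\rfloor.$$
The lower bound on $\delta$ gives $U\delta^2\ge1$. Hence $W\delta\ge1$ and $\ell\le W$. Also $\sqrt\nu/\ell\le\sqrt{W/\ell^3}\le\delta$.

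Let $w=(w^0,w^1,\dots,w^S)\in\mathbb R\times(\mathbb R^\nu)^S$. In stage $j=1,\dots,S$, the path first raises $w^0$ to $jW$. It then raises the coordinates of $w^j$, one after another, from $0$ to $\ell$. Completing coordinate $l$ is a checkpoint, with key $\alpha_{j,l}$. One extra step ends the path. Thus $T\le2U^2+1$, and
$$M=S\nu=\Omega\big(U^2(\delta^2/W)^{1/3}\big)=\Omega\big(\delta^{2/3}U^{4/3}+(\delta\tau)^{1/3}U^{5/3}\big).\tag{8}$$

Let $Z_j$ have columns $\alpha_{j,l}-\alpha_{j,l-1}$, where $\alpha_{j,0}=0$. Then $\|Z_j\|_F/\ell=O(\delta)$. If $W=U^2$, put $\kappa(w)=Z_1w^1/\ell$. Otherwise put
$$\kappa(w)=\frac1\ell\sum_{j=1}^S\chi\big(8|w^0/W-j|\big)\,\chi\big(\|w^j\|/W\big)\,Z_jw^j.$$
In both cases $\kappa$ maps each checkpoint to its key.

In the second case the summands have disjoint supports. Each has the form $\ell^{-1}WZ_jf(w/W)$, where $f$ and its first two derivatives are $O(1)$ in operator norm, and $\delta/W\le\tau/U$. So in both cases $\nabla\kappa$ has Frobenius norm $O(\delta)$ and Frobenius Lipschitz constant $O(\tau/U)$.

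With $(x,w,z)=UX/\sqrt m$, define
$$F^{(1)}(X)=c_0\Big(\frac{\mathcal A}{U^2},\frac{\kappa(w)}U,\frac zU\Big),\qquad F^{(2)}(h_0,h_y,h_z)=c_0^2h_0+\frac{c_0^3}{U^2}\,\mathcal L\Big(\frac{Uh_y}{c_0},\frac{Uh_z}{c_0}\Big).$$
Group $i$ holds the $i$-th half of the output $\kappa$, which involves only the $i$-th halves of the keys. We have $\Phi(X)=c_0^3U^{-2}\Psi(UX/\sqrt m)$.

By Lemma A.2(a), all Jacobians have Frobenius norm and Lipschitz constant $O(c_0)$, and the initial gap is $O(c_0^3)$. For the held parts, the two Jacobian bounds are $O(c_0\delta)$ and $O(c_0\tau)$. The instance is therefore admissible when the data are separated.

**Instance II (split passwords).** Let $U=\lfloor c_0\beta^4\sqrt\tau/(2\epsilon)\rfloor$, and suppose $U\ge1$. Password halves lie in $\mathbb R^d$, where now $d=\lfloor d_0/4\rfloor$. Take $w$ scalar and
$$T=U^2+1,\quad \omega_t=t,\quad \mathcal C=\{1,\dots,T-1\},\quad \kappa(w)=20w,\quad \alpha_t=20t.$$
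Then $M=U^2=\Omega(\tau\epsilon^{-2})$. The first coordinate of $F^{(1)}(X)$ is $c_0U^{-2}\Psi(\sqrt\tau\,UX)$ and the others vanish. The map $F^{(2)}$ reads the first coordinate. Group $i$ holds the summand containing $\mathcal L^i$.

By Lemma A.2(a), the first level has gradient $O(c_0)$ and Hessian $O(c_0\tau)$ on every worker, and the gap is $O(c_0)$. The held parts have gradient $O(c_0\sqrt\tau/U)=O(\epsilon)$, so the Jacobian heterogeneity is at most $\delta$ for small $c$. This instance is also admissible when separated.

In both instances, the choice of $U$ ensures that
$$\|\nabla\Phi\|\le2\epsilon\quad\Longrightarrow\quad\|\nabla\Psi\|\le\beta^4.\tag{9}$$
We also have $T\le\epsilon^{-2}/8$, so the variables fit in the stated dimensions, and $d\ge\max\{m,128\}$. When $\delta=\tau=1$, the held parts have values $O(c_0)$, as claimed in Remark 4.5.

### A.3. Counting bits

Order the oracle calls by round and then by worker. Treat the output as one further evaluation of $\mathcal A$. All runs below, including those with modified oracles, are stopped before exceeding $Q$ calls.

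An evaluation of $\mathcal A$ *hits* $\mu_t$ if $\|x_t-\mu_t\|\le10$, and hits $\pi_t$ if $\|z-\pi_t\|\le10$. An evaluation of $\mathcal L$ hits $\alpha_t$ if $\|y-\alpha_t\|\le10$. The *targets* are the keys in Instance I and the passwords in Instance II.

**Lemma A.3.** *Except with probability $2T(Q+1)2^{-m/2}$, if the output hits $\mu_T$, then every target is hit by an oracle call.*

*Proof.* For $t\ge2$, say that an evaluation *opens* $t$ if it hits $\mu_{t+1}$, or if it hits $\mu_{t-1}$ and, when $t-1\in\mathcal C$, also $\pi_{t-1}$.

Near a point that neither hits $\mu_t$ nor opens $t$, we have $a_t=\gamma_t=0$, and $\psi(\|x_t-\mu_t\|)=\psi(4)$. Substituting these constants gives oracles independent of $\mu_t$. The modified and true runs make the same queries up to and including the first that hits $\mu_t$ or opens $t$. Apply Lemma A.1 to the modified run. Except with probability $(Q+1)2^{-m/2}$, any hit of $\mu_t$ is strictly preceded by an evaluation that opens $t$.

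In Instance I, argue likewise after deleting the $t$-th summands of $\mathcal L$ and setting $b_t=0$. With the same exceptional probability, any hit of $\pi_t$ is preceded by a hit of $\alpha_t$.

Exclude all these exceptional events. Let $q_t$ be the first time $\mu_t$ is hit, with $q_{T+1}=\infty$. Suppose $t\ge2$ and $q_t<q_{t+1}$. An evaluation that opens $t$ before $q_t$ cannot hit $\mu_{t+1}$. It therefore hits $\mu_{t-1}$, and also $\pi_{t-1}$ if $t-1\in\mathcal C$. In particular $q_{t-1}<q_t$. Downward induction from $T$ shows that every password is hit before the output, and hence in Instance I so is every key. □

**Lemma A.4.** *The probability that at most $b$ bits are broadcast and all targets are hit by oracle calls is at most $2^{b+2-dM/16}$.*

*Proof.* On this event, some group hits all targets in a set $I$ of size $\lceil M/2\rceil$. Fix the group, the set $I$, the entire broadcast string, and indices $q_t\in\{1,\dots,Q\}$ for $t\in I$. Condition on the algorithm's randomness and on all secrets except the other group's halves of the targets in $I$.

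Run the chosen group against the fixed string. Its oracles depend on the unknown half of target $t$ only through $\chi(\|y-\alpha_t\|)$ in Instance I, or through $b_t$ in Instance II. Replace this factor by zero in all the group's calls before its $q_t$-th call. If each target $t\in I$ is first hit at call $q_t$, the replacement does not change the run.

In the modified run, the location of call $q_t$ depends only on unknown halves $t'$ with $q_{t'}<q_t$. Reveal the halves in order of $q_t$ and apply Lemma A.1. All the prescribed hits occur with probability at most $2^{-d|I|/2}$.

There are two groups, fewer than $2^{b+1}$ strings, at most $2^M$ sets $I$, and $Q^{|I|}$ choices of indices. Since $Q\le2^{d/4}$, the union bound is at most $2^{b+2+M-dM/8}\le2^{b+2-dM/16}$. □

*Proof of Theorem 3.5.* Suppose the expected number of broadcast bits is at most $\mathcal B$ on every admissible problem. By Lemma A.1, the data fail to be separated with probability at most $2T^22^{-m/2}$. Together with the exception in Lemma A.3, this is at most $2\epsilon+4\epsilon^3\le1/4$.

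For separated data, Markov's inequality shows that with probability at least $1/2$ we have both $\|\nabla\Phi(\hat x)\|\le2\epsilon$ and at most $4\mathcal B$ broadcast bits. By (9) and Lemma A.2(b), the output then hits $\mu_T$. Lemmas A.3 and A.4 give
$$\tfrac14\le2^{4\mathcal B+2-dM/16},$$
so $\mathcal B=\Omega(dM)$.

By (8), Instance I gives the $d_1$ term of (3). Instance II gives the $d_0$ term if its $U$ is at least $1$. Otherwise $\tau\epsilon^{-2}=O(1)$, and Instance I already gives $\mathcal B=\Omega(d_1)=\Omega(d_0)$. □

## B. Proof of Theorem 4.1

Write $|X|=(\mathbb E\|X\|^2)^{1/2}$. The symbol $\lesssim$ hides constants depending only on $K,C,L,\sigma,\Delta$. For sequences indexed by $t=0,\dots,T-1$, write
$$X_t\simeq X_t'\quad\text{if}\quad\frac1T\sum_t\mathbb E\|X_t-X_t'\|^2\lesssim\eta^2.$$
In such expressions, $a$, $(h,v)$, $A^{(k)}$ and $B^{(k)}$ are those used in the epoch containing $t$. The relation $\simeq$ is preserved by sums and by maps, possibly random, with Lipschitz constant $O(1)$. Note that $\eta\le s\le1$ and $\eta^{-2}\le T\le2\eta^{-2}$.

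**Lemma B.1.** *Suppose a step (5) moves the point by at most $\ell\ge\eta$ and uses $b$ samples in total per average. Then $|h_+^{(k)}-h^{(k)}|\lesssim\ell$ and $|v_+^{(k)}-v^{(k)}|\lesssim\ell$. Before rounding, each average differs from its conditional mean by $\lesssim\ell/\sqrt b$ in the norm $|\cdot|$.*

*Proof.* By Assumption 3.1 and integration along a segment, a single sampled difference in the first line of (5) has $|\cdot|$ at most $C|h_+^{(k-1)}-h^{(k-1)}|$. In the second line, the bound is
$$C|v_+^{(k+1)}-v^{(k+1)}|+L\Lambda|h_+^{(k-1)}-h^{(k-1)}|.$$
The matrices have norm at most $2C$, and rounding adds $O(\eta^2)$. Induction upward for $h$ and then downward for $v$ gives the first claim. The second follows because the samples are conditionally independent. □

**Lemma B.2.** *At every anchor, $|h^{(k)}-H^{(k)}(a)|\lesssim\eta$ and $|v^{(k)}-V^{(k)}(a)|\lesssim\eta$.*

*Proof.* Consider the residuals
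$$\rho_h^{(k)}=h^{(k)}-F^{(k)}(h^{(k-1)}),\qquad \rho_v^{(k)}=v^{(k)}-\nabla F^{(k)}(h^{(k-1)})^T\Pi_\Lambda(v^{(k+1)}).$$
After a refresh, both have $|\cdot|\lesssim\eta$. By Lemma B.1, a global step adds a martingale difference with second moment $\lesssim s^2/(s\eta^{-2})=s\eta^2$, plus a rounding error $O(\eta^2)$. At most $1/s$ global steps separate consecutive refreshes. Hence $|\rho_h^{(k)}|,|\rho_v^{(k)}|\lesssim\eta$ at every anchor.

Since $\Pi_\Lambda$ is nonexpansive and fixes $V^{(k+1)}(a)$,
$$\begin{aligned}
|h^{(k)}-H^{(k)}(a)|&\le|\rho_h^{(k)}|+C|h^{(k-1)}-H^{(k-1)}(a)|,\\
|v^{(k)}-V^{(k)}(a)|&\le|\rho_v^{(k)}|+C|v^{(k+1)}-V^{(k+1)}(a)|+L\Lambda|h^{(k-1)}-H^{(k-1)}(a)|.
\end{aligned}$$
Induction completes the proof. □

If $p=1$, every iterate is an anchor, so Lemma B.2 already gives $g_t\simeq\nabla\Phi(x_t)$. For the next three lemmas assume $p\ge2$. Then $s\le s^\star$, so $\tau s\le\eta$ and
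$$\delta\tau s^3\lesssim\eta^2,\qquad\delta^2s^2/E\lesssim\eta^2.\tag{10}$$
Put $P^{(k)}=F_1^{(k)}$, $G^{(k)}=F^{(k)}-P^{(k)}$, and $Y^{(k)}=\nabla G^{(k)}(H^{(k-1)}(a))$. Define the rounded probes $u_t^{(k)},w_t^{(k)}$ for every $t$, whether or not $t$ is drawn.

**Lemma B.3.** *For $k<K$, we have $B^{(k)}u_t^{(k)}\simeq Y^{(k)}u_t^{(k)}$ and $A^{(k)}w_t^{(k)}\simeq(Y^{(k)})^Tw_t^{(k)}$.*

*Proof.* Fix $k$, index by the epoch $e$, and put $R=\Lambda s$. Let $u_e$ be the drawn probe, $q_e=(B_e-Y_e)u_e$, and $\zeta_e=y_e-Y_eu_e$. Sampling, Lemma B.2 and rounding give
$$|\zeta_e|\lesssim s/p+s\eta+\eta^2\lesssim\eta.$$
The projection $\mathcal P$ fixes $Y_e$, and $\|u_e\|\le R$. Therefore
$$\begin{aligned}
\|B_{e+1}-Y_e\|_F^2&\le\big\|B_e-Y_e-(q_e-\zeta_e)u_e^T/R^2\big\|_F^2\\
&\le\|B_e-Y_e\|_F^2+\frac{-2q_e^T(q_e-\zeta_e)+\|q_e-\zeta_e\|^2}{R^2}\\
&=\|B_e-Y_e\|_F^2+\frac{\|\zeta_e\|^2-\|q_e\|^2}{R^2}.
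\end{aligned}$$
All these matrices have Frobenius norm at most $\delta$, and $\|Y_{e+1}-Y_e\|_F\le\tau\Lambda s$. So replacing $Y_e$ by $Y_{e+1}$ on the left adds at most $4\delta\tau\Lambda s$. Telescoping and using (10),
$$\frac1E\sum_e\mathbb E\|q_e\|^2\le R^2\Big(\frac{\delta^2}E+4\delta\tau\Lambda s\Big)+\frac1E\sum_e\mathbb E\|\zeta_e\|^2\lesssim\eta^2.$$
The probe time is uniform and independent of $B_e$ and of the epoch's trajectory. Hence the left side equals $\frac1T\sum_t\mathbb E\|(B^{(k)}-Y^{(k)})u_t^{(k)}\|^2$. The argument for $A^{(k)}$ is identical, with $Y_e^T$ in place of $Y_e$. □

**Lemma B.4.** *The local states satisfy*
$$\hat h_t^{(k)}\simeq h^{(k)}+P^{(k)}(\hat h_t^{(k-1)})-P^{(k)}(h^{(k-1)})+B^{(k)}\big(\hat h_t^{(k-1)}-h^{(k-1)}\big),\tag{11}$$
$$\begin{aligned}
\hat v_t^{(k)}\simeq{}&v^{(k)}+\nabla P^{(k)}(\hat h_t^{(k-1)})^T\Pi_\Lambda(\hat v_t^{(k+1)})-\nabla P^{(k)}(h^{(k-1)})^T\Pi_\Lambda(v^{(k+1)})\\
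&+A^{(k)}\big(\hat v_t^{(k+1)}-v^{(k+1)}\big)+\big[\nabla G^{(k)}(\hat h_t^{(k-1)})-\nabla G^{(k)}(h^{(k-1)})\big]^T\Pi_\Lambda(v^{(k+1)}).
\end{aligned}\tag{12}$$

*Proof.* Sum (5) over the local steps since the anchor. The conditional means and the matrix terms telescope. By Lemma B.1, the sampling errors form a martingale with second moment $\lesssim p\cdot\eta^2/p=\eta^2$. This gives (11), and (12) without its last term. That term has $|\cdot|\le\tau\Lambda|\hat h_t^{(k-1)}-h^{(k-1)}|\lesssim\tau s\le\eta$, so it may be added. □

**Lemma B.5.** *We have $g_t\simeq\nabla\Phi(x_t)$.*

*Proof.* For every $h'$ within distance $\Lambda s$ of $H^{(k-1)}(a)$, condition (10) gives
$$s\,\|\nabla G^{(k)}(h')-Y^{(k)}\|\le s\min\{2\delta,\tau\Lambda s\}\lesssim\sqrt{\delta\tau s^3}\lesssim\eta.\tag{13}$$

We first show $\hat h_t^{(k)}\simeq H^{(k)}(x_t)$ by induction. The case $k=0$ is an equality. Write $H=H^{(k-1)}(a)$ and $H'=H^{(k-1)}(x_t)$. The induction hypothesis and Lemma B.2 give $\hat h_t^{(k-1)}-h^{(k-1)}\simeq H'-H$. Since $\Pi_{\Lambda s}$ fixes $H'-H$, also $u_t^{(k)}\simeq H'-H$. By Lemma B.3 and (13),
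$$B^{(k)}\big(\hat h_t^{(k-1)}-h^{(k-1)}\big)\simeq B^{(k)}u_t^{(k)}\simeq Y^{(k)}(H'-H)\simeq G^{(k)}(H')-G^{(k)}(H).$$
Substituting into (11) gives
$$\hat h_t^{(k)}\simeq H^{(k)}(a)+F^{(k)}(H')-F^{(k)}(H)=H^{(k)}(x_t).$$

Next we show $\hat v_t^{(k)}\simeq V^{(k)}(x_t)$ by downward induction from $k=K+1$. Write $V=V^{(k+1)}(a)$, $V'=V^{(k+1)}(x_t)$, $Y=Y^{(k)}$ and $Y'=\nabla G^{(k)}(H')$. The preceding argument gives
$$A^{(k)}\big(\hat v_t^{(k+1)}-v^{(k+1)}\big)\simeq Y^T(V'-V),$$
and both sides vanish when $k=K$. The other terms in (12) are Lipschitz functions of the states. Since $V^{(k)}(a)=\nabla P^{(k)}(H)^TV+Y^TV$, we obtain
$$\hat v_t^{(k)}\simeq\nabla P^{(k)}(H')^TV'+Y^TV'+(Y'-Y)^TV=V^{(k)}(x_t)-(Y'-Y)^T(V'-V).$$
The last term is $O(\eta)$ by (13), because $\|V'-V\|\le\Lambda s$. Taking $k=1$ proves the lemma. □

*Proof of Theorem 4.1.* Let $\varepsilon_t=\|g_t-\nabla\Phi(x_t)\|$. By Lemma 3.4, and allowing for rounding,
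$$\Phi(x_{t+1})\le\Phi(x_t)-\eta\|g_t\|+\eta\varepsilon_t+O(\eta^2).$$
Summing shows that, on every run,
$$\bar g:=\frac1T\sum_t\|g_t\|\le O(\eta)+\frac1T\sum_t\varepsilon_t.$$
Hence $\mathbb E\bar g^2\lesssim\eta^2$. Each of the $\lceil T/2\rceil$ smallest values of $\|g_t\|$ is at most $2\bar g$, so
$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le8\,\mathbb E\bar g^2+\frac4T\sum_t\mathbb E\varepsilon_t^2\lesssim\eta^2.$$
This is at most $\epsilon^2$ when $c$ is small.

An epoch takes $2K+1$ rounds, each with messages of $O(D)$ numbers. Since $E\le2/(s\eta)$ and $s\ge\max\{\eta,s^\star/2\}$, the round bound follows from (7).

Summed over rounds, the busiest worker's samples are at most a constant times
$$(Es+1)\Big\lceil\frac1{N\eta^2}\Big\rceil+E\Big\lceil\frac s{N\eta^2}\Big\rceil+Ep^2\lesssim\frac1{N\eta^3}+\frac1{\eta^2},$$
where we used $p\le\max\{1,1/(N\eta)\}$. □

For the bit count in Remark 4.3, note that all iterates lie within $2/\eta$ of $x_0$. Every transmitted vector therefore has expected norm $O(1/\eta)$, where the constant now also depends on $\max_{n,k}\|F_n^{(k)}(H^{(k-1)}(x_0))\|$. An integer $j$ has a prefix-free encoding of length $O(\log(2+|j|))$. Jensen's inequality then gives $O(\log(2D/\epsilon))$ expected bits per coordinate.

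## C. Proof of Theorem 4.4

Take $P^{(k)}=0$, $G^{(k)}=F^{(k)}$ and $(\delta,\tau)=(C,L)$ in Appendix B. Since $s\le\eta^{2/3}$, condition (10) holds. Lemma B.2 is unchanged. Lemma B.3 also holds, because the labels $y,z$ use at least $p^2$ samples in total.

The condition $\tau s\le\eta$ was used only in Lemma B.4, whose conclusions we now check directly. The first line of (6) is (11) with equality, and it gives $\|\hat h_t^{(k)}-h^{(k)}\|\lesssim s$. Average the second line of (6) over the workers. Because they share $A^{(k)}$, this gives (12), including its last term, with sampling error $\lesssim s/p=\eta$. Lemma B.5 and the descent argument therefore apply.

There are $E=O(\epsilon^{-5/3})$ epochs, each exchanging $O(D)$ numbers per worker, and $T=O(\epsilon^{-2})$ further rounds of $O(d_0)$ numbers. Steps 2 and 4 use $O(T\lceil p^2/N\rceil)=O(\epsilon^{-8/3}/N+\epsilon^{-2})$ samples per worker, and the anchors cost the same as before. □
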